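# Tight Running-Time Bounds under ETH for the Approximation of Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein barycenter of discrete distributions is usually computed by fixing candidate support points and solving a linear program (LP) for their weights. We ask how much time any method needs to come within a factor $1+\varepsilon$ of the free-support optimum when the dimension is part of the input. For the cost $\|\boldsymbol x-\boldsymbol y\|_p^p$ with a fixed rational $p\ge1$, let $\alpha_p=2$ for $p=1$, $\alpha_p=1$ for $1<p\le2$, and $\alpha_p=p-1$ for $p\ge2$. One fixed-support LP achieves the factor $1+\varepsilon$ in time $L^{O(\varepsilon^{-\alpha_p})}$ on inputs of length $L$. Our main theorem is a matching lower bound. Under the Exponential Time Hypothesis (ETH), there is $c_p>0$ such that, for every sufficiently small fixed $\varepsilon$, no deterministic algorithm achieves this factor in time $O(L^{c_p\varepsilon^{-\alpha_p}})$. Thus, under ETH, the best exponent is determined up to a constant factor, and no scheme runs in time $f(\varepsilon)L^{O(1)}$. For powers of the Euclidean distance, the same statements hold with an exponent of order $1/\varepsilon$ for every such $p$. For supports chosen from the input locations alone, we prove a corresponding size lower bound without any complexity assumption.

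**Keywords:** Wasserstein barycenter, free support, approximation scheme, Exponential Time Hypothesis, tensor code, secret sharing

## 1. Introduction

We study the cost of averaging finitely supported probability distributions in the sense of optimal transport. The average, introduced by Agueh and Carlier (2011), is called a Wasserstein barycenter. Once its support points are fixed, its weights solve an LP, and much effort has gone into solving this LP or a regularized version of it (Cuturi and Doucet, 2014; Benamou et al., 2015; Zhang et al., 2022). In particular, Yang, Li, Sun and Toh (2021) solve it to high precision by a linearly convergent splitting method. They take the support from a grid, from $k$-means or from alternating minimization, and they leave the free-support problem as a challenge. An accurate solution of the LP does not control the error made in choosing its support. This raises two questions. How large must a pre-specified support be? Could a method of a different kind be much faster?

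One line of work gives algorithms for the squared Euclidean cost. In fixed dimension, an exact barycenter can be found in polynomial time (Altschuler and Boix-Adserà, 2021). In arbitrary dimension, the union of the input supports gives a 2-approximation (Borgwardt, 2017). Wang and Xie (2025) obtained a polynomial-time approximation scheme by using averages of $O(1/\varepsilon)$ input points as the support. The degree of its running time grows like $1/\varepsilon$.

A second line of work gives lower bounds. Altschuler and Boix-Adserà (2022) proved NP-hardness in arbitrary dimension. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, they also excluded running times that are polynomial in both the input size and the inverse accuracy. These results leave room for a running time such as $2^{1/\varepsilon}L^2$. The hardness result of Borgwardt and Patterson (2019) concerns a different problem, in which the number of output points is prescribed.

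In this paper, we close the gap between the two lines, up to a constant factor in the exponent and assuming ETH. Two difficulties have to be overcome.

The first is that ETH concerns exact satisfiability, so the reduction must create a gap while enlarging the instance by only a constant factor. The general gap theorems under ETH of Guruswami et al. (2024) and Bafna et al. (2025) lose at least a polylogarithmic factor in the exponent. We can afford a dense constraint graph, and this permits a short construction without that loss. It uses tensor products of algebraic-geometry codes, as do the constant-rate proofs of Ben-Sasson et al. (2016), and the plane test of Ben-Sasson and Sudan (2006) and Viderman (2015). Rubinstein (2018) also used algebraic-geometry codes to remove a logarithm from a geometric reduction.

The second difficulty is specific to transport. A satisfying assignment naturally selects one good point from each input. Those points carry very little mass, whereas a barycenter has to transport all of it. We therefore randomize the assignment so that each input sees an exactly uniform distribution, which can be written down without knowing the assignment. The idea comes from zero-knowledge proofs based on secret sharing (Ishai et al., 2007). Broadbent and Grilo (2022) used local simulation in a similar way for quantum marginals.

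Fix a rational $p\ge1$, use the cost $\|\boldsymbol x-\boldsymbol y\|_p^p$ as in Yang et al. (2021), and put
$$
\alpha_p:=\begin{cases}2,&p=1,\\ 1,&1<p\le 2,\\ p-1,&p\ge 2.\end{cases}
$$
We obtain the following results.

1. Under ETH, a deterministic $(1+\varepsilon)$-approximation requires a running-time exponent of order $\varepsilon^{-\alpha_p}$, for every sufficiently small $\varepsilon$; see Theorem 8. This is the main result. It holds even for equally weighted uniform distributions in dimension $O_\varepsilon(\log n)$, where $n$ is the size of each support. For $p=2$, it shows that the exponent of Wang and Xie has the optimal order.

2. One fixed-support LP attains an exponent of that order; see Theorem 3. The sampling principle and the case $p=2$ are due to Wang and Xie. What we add is the correct order of the sample size for each $p$. The support depends only on the input locations. Unconditionally, such supports need $n^{\Omega(\varepsilon^{-\alpha_p})}$ points in the worst case for small $\varepsilon$; see Theorem 9.

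3. For the cost $\|\boldsymbol x-\boldsymbol y\|_2^p$, all these statements hold, under the same assumptions, with $\alpha_p$ replaced by $1$; see Theorem 10.

Section 2 formulates the problem. Section 3 presents and analyzes the fixed-support scheme. Section 4 proves the lower bounds, and Section 5 concludes. The Euclidean ground distance is treated in Appendix A.

***Notation and Preliminaries.*** We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|=\|\cdot\|_2$. Implied constants may depend on $p$.

ETH asserts that, for some $\delta>0$, no deterministic algorithm solves 3-SAT with $r$ variables in time $O(2^{\delta r})$. By a *formula* we mean a conjunction of clauses with at most three literals each, in which every variable occurs in at most three clauses. The sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction of Tovey (1984) show that ETH implies the following statement.

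> **(E)** There is $\sigma>0$ such that no deterministic algorithm decides the satisfiability of formulas with $M$ clauses in time $O(2^{\sigma M})$.

We also use the Gilbert–Varshamov bound in the following form.

> **(G)** There are at least $2^{r/8}$ vectors in $\{\pm1\}^r$ that pairwise differ in at least $r/4$ places. They can be chosen greedily.

Indeed, by Hoeffding's inequality, a Hamming ball of radius $r/4$ contains at most a fraction $e^{-r/8}$ of the cube.

## 2. Problem Statement

The input consists of distributions $\mathcal P^{(t)}=\{(a^{(t)}_j,\boldsymbol q^{(t)}_j):j\in[m_t]\}$ on $\mathbb R^d$ and weights $\gamma_t>0$, for $t\in[N]$. Here $\sum_t\gamma_t=1$ and $m_t\le n$. We call the $a_j^{(t)}$ *masses* and the $\boldsymbol q_j^{(t)}$ *locations*. All data are rational, with total bit length $L$.

Let $\mathcal W_p^p(\mathcal P,\mathcal P')$ be the minimum of $\mathbb E\|Y-Y'\|_p^p$ over couplings of $Y\sim\mathcal P$ and $Y'\sim\mathcal P'$. The free-support problem is
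$$
F^*:=\inf_{\mathcal P}F(\mathcal P),\qquad F(\mathcal P):=\sum_{t=1}^N\gamma_t\,\mathcal W_p^p(\mathcal P,\mathcal P^{(t)}),\tag{1}
$$
where $\mathcal P$ ranges over finitely supported distributions. Restricting $\mathcal P$ to a set $X=\{\boldsymbol x_1,\dots,\boldsymbol x_m\}$ gives the LP
$$
\begin{aligned}
F_X:=\min_{\boldsymbol w,\ \Pi^{(t)}\ge0}\quad&\sum_{t,i,j}\gamma_t\|\boldsymbol x_i-\boldsymbol q_j^{(t)}\|_p^p\,\Pi^{(t)}_{ij}\\
\text{s.t.}\quad&\sum_j\Pi^{(t)}_{ij}=w_i,\qquad\sum_i\Pi^{(t)}_{ij}=a_j^{(t)}\quad\text{for all }t,i,j.
\end{aligned}\tag{2}
$$

For a tuple of points, define
$$
c(\boldsymbol q_1,\dots,\boldsymbol q_N):=\min_{\boldsymbol y\in\mathbb R^d}\sum_t\gamma_t\|\boldsymbol y-\boldsymbol q_t\|_p^p .
$$
We recall the multimarginal form of (1); see Agueh and Carlier (2011) and Anderes et al. (2016).

**Lemma 1.** *Let $Q=(Q_1,\dots,Q_N)$ range over the couplings of $\mathcal P^{(1)},\dots,\mathcal P^{(N)}$.*

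*(i) For every map $T$ from tuples to $\mathbb R^d$, the law $\mathcal P$ of $T(Q)$ satisfies $F(\mathcal P)\le\mathbb E\sum_t\gamma_t\|T(Q)-Q_t\|_p^p$.*

*(ii) $F^*=\min_Q\mathbb E\,c(Q)$.*

**Proof.** Statement (i) holds because $(T(Q),Q_t)$ couples $\mathcal P$ with $\mathcal P^{(t)}$. Taking for $T$ a minimizer in the definition of $c$ gives $F^*\le\mathbb E\,c(Q)$. Conversely, given $\mathcal P$, draw $Y\sim\mathcal P$, and then draw each $Q_t$ from an optimal plan conditioned on $Y$. Then $F(\mathcal P)=\mathbb E\sum_t\gamma_t\|Y-Q_t\|_p^p\ge\mathbb E\,c(Q)$. ∎

A *$(1+\varepsilon)$-approximation* is a number in $[F^*,(1+\varepsilon)F^*]$.

**Remark (Values and distributions).** Suppose an algorithm lists a distribution $\mathcal P$ with $F(\mathcal P)\le(1+\varepsilon)F^*$. Solving $N$ transport problems then gives a $(1+2\varepsilon)$-approximation. This takes time polynomial in the input and output lengths, with a degree independent of $\varepsilon$. Our lower bounds therefore also apply, with smaller constants, to algorithms that return distributions with any number of support points.

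## 3. A Fixed-Support Scheme for Approximating Wasserstein Barycenters

For an odd integer $k$, let $\operatorname{cen}_p(x_1,\dots,x_k)$ be the unique minimizer of $\sum_i|y-x_i|^p$ over $y\in\mathbb R$. It is the median for $p=1$ and the mean for $p=2$. For $p>1$ it is also defined for even $k$. We apply it to vectors coordinatewise.

> **Algorithm 1** (a fixed-support scheme for (1))
>
> **Input:** the distributions, their weights and an odd integer $k$.
>
> **Step 1.** Form the set $X_k$ of all points $\operatorname{cen}_p(\boldsymbol q_1,\dots,\boldsymbol q_k)$, where $\boldsymbol q_1,\dots,\boldsymbol q_k$ are input locations and repetitions are allowed.
>
> **Step 2.** Solve (2) with $X=X_k$.
>
> **Output:** the optimal value and the distribution $\{(w_i,\boldsymbol x_i)\}$.

The cost separates over coordinates, so the analysis reduces to a scalar estimate. The same three rates occur in active $\ell_p$ regression (Musco et al., 2022). We need them in expectation and without logarithms. The proof uses majority sampling, as in Li et al. (2002), and leave-one-out stability, as in Bousquet and Elisseeff (2002).

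**Lemma 2.** *For each $p\ge1$ there are constants $C_p,k_p$ with the following property. If $U_0,\dots,U_k$ are independent copies of a finitely supported real random variable and $k\ge k_p$ is odd, then*
$$
\mathbb E\,|\operatorname{cen}_p(U_1,\dots,U_k)-U_0|^p\le\bigl(1+C_pk^{-1/\alpha_p}\bigr)\min_y\mathbb E|y-U_0|^p .
$$

**Proof.** *The case $p=1$.* For $\tau\in\mathbb R$, put $a=\min\{\mathbb P(U_0>\tau),\mathbb P(U_0\le\tau)\}$ and $u=1-2a$. Since
$$|y-x|=\int|\mathbf 1_{y>\tau}-\mathbf 1_{x>\tau}|\,d\tau,$$
every fixed $y$ has $\mathbb E|y-U_0|\ge\int a\,d\tau$.

The sample median and $U_0$ are on different sides of $\tau$ with probability $a+u\pi$, where $\pi=\mathbb P(\mathrm{Bin}(k,a)>k/2)$. If $u\ge1/(2\sqrt k)$, Chebyshev's inequality gives $\pi\le4a/(ku^2)$, so $u\pi\le8a/\sqrt k$. Otherwise $a>1/4$ and $u\pi\le u\le2a/\sqrt k$. Integrating over $\tau$ gives the factor $1+8/\sqrt k$.

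*The case $p>1$.* Let $x_0,\dots,x_k$ be real numbers, not all equal, translated so that their center is $0$. Let $y_i$ be the center of the numbers with $x_i$ omitted. Put $\psi(u)=\operatorname{sign}(u)|u|^{p-1}$. The optimality conditions are
$$\sum_j\psi(x_j)=0,\qquad \sum_{j\ne i}\psi(x_j-y_i)=0.$$
Subtracting them and using the monotonicity of $\psi$, we get
$$
\sum_{j\ne i}|\psi(x_j-y_i)-\psi(x_j)|=|x_i|^{p-1}.\tag{3}
$$
We claim that $\|\boldsymbol y\|_p\le\eta\|\boldsymbol x\|_p$ with $\eta=O(k^{-1/\alpha_p})$.

For $p\ge2$, each term in (3) is at least $2^{2-p}|y_i|^{p-1}$. Hence $|y_i|\le2k^{-1/(p-1)}|x_i|$, which proves the claim.

For $1<p<2$, rescale so that $\sum_j|x_j|^p=k+1$. The $j$-th term in (3) is at least $(p-1)|y_i|(|x_j|+|y_i|)^{p-2}$, and $\frac1k\sum_{j\ne i}|x_j|\le2$. Jensen's inequality gives
$$
(p-1)k\,|y_i|(2+|y_i|)^{p-2}\le|x_i|^{p-1}\le\sqrt{k+1}.
$$
The function $u(2+u)^{p-2}$ is increasing for $u\ge0$ and exceeds $1/3$ at $u=1$. Thus $|y_i|\le1$ once $k$ is large, and then
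$$|y_i|\le\frac{3|x_i|^{p-1}}{(p-1)k}.$$
Since $p-1<1$, Jensen's inequality also gives $\sum_i|x_i|^{p(p-1)}\le k+1$. The claim follows with $\eta=3/((p-1)k)$.

By Minkowski's inequality,
$$\sum_i|x_i-y_i|^p\le(1+\eta)^p\min_y\sum_i|x_i-y|^p.$$
This inequality is translation invariant, and it is trivial when all $x_i$ are equal. Apply it to $U_0,\dots,U_k$ and take expectations. The terms on the left have equal expectations, and the expected minimum is at most the minimum of the expectations. ∎

**Theorem 3.** *Fix a rational $p\ge1$. For every $\varepsilon\in(0,1)$ there is $k=O(\varepsilon^{-\alpha_p})$ such that every instance satisfies*
$$|X_k|\le(Nn)^k,\qquad F_{X_k}\le(1+\varepsilon)F^*.$$
*A $(1+\varepsilon)$-approximation, and a distribution $\mathcal P$ with $F(\mathcal P)\le(1+\varepsilon)F^*$, can be computed deterministically in time $L^{O(\varepsilon^{-\alpha_p})}$.*

**Proof.** Take the least odd $k\ge k_p$ with $C_pk^{-1/\alpha_p}\le\varepsilon/2$. Fix a tuple $\boldsymbol q=(\boldsymbol q_1,\dots,\boldsymbol q_N)$ with one location from each input. Sample $k$ of its entries independently, with probabilities $\gamma_t$. Summing Lemma 2 over the coordinates shows that the center of the sample has expected cost at most $(1+\varepsilon/2)c(\boldsymbol q)$. Hence some $T(\boldsymbol q)\in X_k$ satisfies
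$$
\sum_t\gamma_t\|T(\boldsymbol q)-\boldsymbol q_t\|_p^p\le(1+\varepsilon/2)\,c(\boldsymbol q).\tag{4}
$$
Lemma 1, applied to an optimal coupling, gives $F_{X_k}\le(1+\varepsilon/2)F^*$.

The LP has size $L^{O(k)}$, so a polynomial-time LP algorithm gives the stated running time. For $p\in\{1,2\}$ its data are rational. For other $p$ we round them as follows. If all inputs coincide, we return their common distribution. Otherwise, the triangle inequality for $\mathcal W_p$ gives $F^*\ge2^{-\mathrm{poly}(L)}$. It then suffices to compute the centers by bisection, and to round the costs upward, to $\mathrm{poly}(L,\log(1/\varepsilon))$ bits. This adds at most $\varepsilon F^*/2$ to the value. ∎

## 4. Complexity Analysis

We now reduce satisfiability to problem (1). Section 4.1 creates a constant gap. Section 4.2 makes the marginals uniform. Section 4.3 converts the gap into transport cost, and Section 4.4 derives the lower bounds.

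Throughout, $\mathbb F$ is the field with $2^{10}$ elements, $K=32^i$ for some $i\ge1$, and $\ell=16K$. The integer $K$ will depend only on $p$ and $\varepsilon$. Objects that depend only on $K$ can therefore be built into the reduction.

### 4.1 A Constant Gap at Linear Size

We use the following result of Garcia and Stichtenoth (1996). For every prime power $r$ and every $i\ge1$, there is a function field over $\mathbb F_{r^2}$ of genus at most $r^i$ with at least $(r-1)r^i$ rational places.

**Lemma 4.** *There are sets $H\subset\Omega$ with $|H|=K$ and $|\Omega|=\ell$, and linear spaces $\mathcal C\subseteq\mathcal D\subseteq\mathbb F^\Omega$, with the following properties.*

*(i) $\mathcal C$ has a basis $\{\lambda_h\}_{h\in H}$ with $\lambda_h(h')=\mathbf 1_{h=h'}$ for $h'\in H$.*

*(ii) Every pointwise product of one to four elements of $\mathcal C$ lies in $\mathcal D$.*

*(iii) Every nonzero element of $\mathcal D$ has at most $\ell/2$ zeros.*

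**Proof.** Take $r=32$. The function field has genus at most $K$ and at least $31K$ rational places. Choose one such place $P$ and a set $\Omega$ of $\ell$ others. Let $\mathcal D$ consist of the evaluations on $\Omega$ of the Riemann–Roch space $\mathcal L(8KP)$. A nonzero function in this space has at most $8K=\ell/2$ zeros. This proves (iii) and shows that evaluation is injective.

By Riemann's inequality, $\dim\mathcal L(2KP)\ge K+1$. Let $\mathcal C$ be the image of a $K$-dimensional subspace of $\mathcal L(2KP)$. Pole orders add under multiplication, so (ii) holds. Finally, choose $K$ coordinates $H$ on which $\mathcal C$ restricts bijectively. This gives (i). ∎

A *plane* of direction $a\in\{1,2,3\}$ is a subset of $\Omega^3$ obtained by fixing the $a$-th coordinate. There are $3\ell$ planes, and two planes of different directions meet in a line. Suppose each plane $v$ carries an array $z_v:v\to\mathbb F^{3s}$. We say that two planes *conflict* if their arrays differ somewhere on their intersection. We identify $z_v$ with a vector in $\mathbb F^b$, where $b=3s\ell^2$.

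**Proposition 5.** *Let $\Phi$ be a formula with $M$ clauses, and put $s=\lceil9\lceil M/K\rceil/K^2\rceil$. For fixed $K$, one can construct in polynomial time a polynomial map $G_v:\mathbb F^b\to\mathbb F^b$ of degree at most three for each plane $v$, with the following properties.*

*(i) Every $G_v$ has a zero.*

*(ii) If $\Phi$ is satisfiable, some array $Z:\Omega^3\to\mathbb F^{3s}$ satisfies $G_v(Z|_v)=0$ for all $v$.*

*(iii) If $\Phi$ is unsatisfiable, every choice of zeros $z_v$ of the maps $G_v$ has at least $\ell^2/16$ conflicting pairs.*

**Proof.** *Arranging the formula.* Split the clauses into $K$ groups, indexed by $H$, with at most $g=\lceil M/K\rceil$ clauses each. Color the variables so that distinct variables occurring in a common group receive distinct colors. A variable occurs in at most three groups, and a group contains at most $3g$ variables. Greedy coloring therefore needs at most $9g\le K^2s$ colors. Name the colors by elements of $H^2\times[s]$.

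Consider an unknown array $Y:H^3\to\mathbb F^s$. If a variable of color $(h_2,h_3,j)$ occurs in group $h_1$, regard $Y(h_1,h_2,h_3)_j$ as its copy in that group. Impose two kinds of equations.

- Each clause gives an equation in the copies belonging to its group. For example, $x\vee\neg y\vee z$ gives $(1-x)y(1-z)=0$.
- Each copy of a variable, except the first, equals the preceding copy.

This system is solvable over $\mathbb F$ exactly when $\Phi$ is satisfiable. A satisfying assignment gives a solution with entries $0$ and $1$. Conversely, given a solution, declare a variable true exactly when its copies equal $1$.

An equation of the first kind involves only one slice $Y(h,\cdot,\cdot)$. An equation of the second kind involves only one slice $Y(\cdot,h,\cdot)$, since all copies of a variable have the same color. Each slice receives at most $K^2s$ equations. After padding with trivial equations, the system reads
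$$
f^1_h\bigl(Y(h,\cdot,\cdot)\bigr)=0,\qquad f^2_h\bigl(Y(\cdot,h,\cdot)\bigr)=0\qquad(h\in H),\tag{5}
$$
where each $f_h^a$ maps $(\mathbb F^s)^{H^2}$ to itself and has degree at most three.

*The local equations.* Let $\mathcal D_0=\{f\in\mathcal D:f|_H=0\}$. Write an array with values in $\mathbb F^{3s}$ as $(A,R^1,R^2)$, where each part has values in $\mathbb F^s$. Call an array on $\Omega^3$ *admissible* if the scalar components of $A$, $R^1$ and $R^2$ lie, respectively, in
$$
\mathcal C\otimes\mathcal C\otimes\mathcal C,\qquad\mathcal D_0\otimes\mathcal C\otimes\mathcal C,\qquad\mathcal C\otimes\mathcal D_0\otimes\mathcal C .
$$
Membership in such a product is equivalent to every axis-parallel line lying in the corresponding factor. Call an array on a plane admissible if it satisfies these conditions on the lines in that plane.

For $x\in\Omega$, consider the equations
$$
\begin{aligned}
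R^1(x,\cdot,\cdot)|_{H^2}&=\sum_{h\in H}\lambda_h(x)\,f_h^1\bigl(A(x,\cdot,\cdot)|_{H^2}\bigr),\\
R^2(\cdot,x,\cdot)|_{H^2}&=\sum_{h\in H}\lambda_h(x)\,f_h^2\bigl(A(\cdot,x,\cdot)|_{H^2}\bigr).
\end{aligned}\tag{6}
$$
The first involves only the plane $\{x_1=x\}$, and the second only the plane $\{x_2=x\}$. Let $G_v(z_v)=0$ express that $z_v$ is admissible and, if $v$ has direction 1 or 2, that its equation in (6) holds.

The admissible arrays on a plane form a linear space of dimension at least $K^2s$. They are thus defined by at most $b-K^2s$ linear equations. The equation from (6) adds $K^2s$ scalar equations of degree at most three. Hence $b$ output coordinates suffice.

We will use one observation twice. If the components of $A$ lie in $\mathcal C\otimes\mathcal C\otimes\mathcal C$, then every scalar entry on the right of (6), viewed as a function of $x$, lies in $\mathcal D$. This follows from Lemma 4(ii).

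*Statement (i).* On a plane of direction 1, set $A=R^2=0$. Define $R^1$ on $H^2$ by (6), and extend it by the basis $\{\lambda_h\}$ in both coordinates. Direction 2 is symmetric. In direction 3, take the zero array.

*Statement (ii).* Extend a solution $Y$ of (5) to an array $A$ with components in $\mathcal C\otimes\mathcal C\otimes\mathcal C$. By Lemma 4(i) and (5), the right sides of (6) vanish for $x\in H$. By the observation, their entries lie in $\mathcal D_0$. Define $R^1$ and $R^2$ by (6), and extend each in its other two coordinates by the basis $\{\lambda_h\}$. The resulting array is admissible and satisfies (6) for every $x$.

*Statement (iii).* Suppose that zeros $z_v$ are given with fewer than $\ell^2/16$ conflicting pairs. Call a plane *bad* if it conflicts with at least $\ell/4$ planes, and *good* otherwise. There are fewer than $\ell/2$ bad planes.

Two good planes never conflict. Indeed, by Lemma 4(iii), two conflicting planes differ at $\ell/2$ or more points of their common line. The third plane through each such point conflicts with at least one of them. So one of the two is bad.

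Let $\Omega_a\subseteq\Omega$ index the good planes of direction $a$. Since $|\Omega_a|>\ell/2$, restriction to $\Omega_a$ is injective on $\mathcal D$. The good planes define a single array on $\Omega_1\times\Omega_2\times\Omega_3$, and its lines belong to the restricted codes. Its components therefore lie in the tensor products of the restricted codes, so it extends to an admissible array $(A,R^1,R^2)$ on $\Omega^3$. A tensor product of injective maps is injective. Hence this extension agrees with $z_v$ on the whole of each good plane $v$.

It follows that each equation in (6) holds for more than $\ell/2$ values of $x$. The entries on both sides lie in $\mathcal D$, so (6) holds for every $x$. For $x\in H$, the left sides vanish. Thus $A|_{H^3}$ solves (5), and $\Phi$ is satisfiable. ∎

### 4.2 Uniform Marginals

Consider a multigraph on $[N]$, and let $E_t$ be the set of edges at vertex $t$. A *configuration* is a tuple $\xi=(\xi_1,\dots,\xi_N)$ with $\xi_t\in\{\pm1\}^{E_t}$. An edge $e$ joining $t$ and $t'$ *agrees* if $\xi_t(e)=\xi_{t'}(e)$. Let $\operatorname{dis}(\xi)$ be the fraction of edges that disagree, and put $\theta=1/3072$.

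**Proposition 6.** *There is an absolute constant $B$ with the following property. Fix $K$ and put $N=192K$. From a formula $\Phi$ with $M$ clauses, one can construct a $D$-regular bipartite multigraph on $[N]$ and sets $S_t\subseteq\{\pm1\}^{E_t}$ of a common size $n$, where*
$$\log_2n\le B(M/N+N^2),\qquad D=24\log_2n.$$
*The construction takes time $O(n^8)$ and satisfies the following statements.*

*(i) If $\Phi$ is satisfiable, there is a random configuration $\xi$ such that each $\xi_t$ is uniform on $S_t$ and $\operatorname{dis}(\xi)=0$ always.*

*(ii) If $\Phi$ is unsatisfiable, every $\xi\in S_1\times\dots\times S_N$ has $\operatorname{dis}(\xi)\ge\theta$.*

**Proof.** *Vertices and states.* Take the maps $G_v$ of Proposition 5. Substitute for the argument a sum of four *shares* $z^0,z^1,z^2,z^3$, with indices in $\mathbb Z_4$. A monomial of degree at most three omits at least one share. We can therefore write
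$$
G_v(z^0+z^1+z^2+z^3)=\sum_{a\in\mathbb Z_4}G_{v,a}(z^{-a}),\tag{7}
$$
where $z^{-a}$ lists the three shares other than $z^a$.

The vertices are the $12\ell=N$ pairs $(v,a)$. A *state* of $(v,a)$ is any tuple $(z^{-a},u)\in\mathbb F^{4b}$. It consists of three arrays on $v$ and a *mask* $u\in\mathbb F^b$. There are $n=2^{40b}$ states. Since $b=768K^2s\le768(9M/K+2K^2)$, the bound on $\log_2n$ holds.

*Links.* We join the vertices by two types of links. Each end of a link computes a *label* from its own state.

- An *internal link* joins $(v,a)$ to $(v,a+1)$. The first end has label $(z^{a+2},z^{a+3},u+G_{v,a}(z^{-a}))$. The second end has label $(z^{a+2},z^{a+3},u)$.
- An *external link* joins $(v,a)$ to $(v',a+1)$ whenever the direction of $v'$ follows that of $v$ in the cyclic order $1,2,3$. At each end, the label is the restriction of $(z^{a+2},z^{a+3})$ to the line $v\cap v'$.

A link is *violated* if its two labels differ. Each vertex has two internal and $2\ell$ external links. The parity of $a$ gives a bipartition.

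*Edges.* Put $\beta=30b/\ell=90s\ell$. An internal label has $\ell\beta$ bits, and an external label has at most $\beta$ bits. Using (G), encode these labels by sign vectors of lengths $8\ell\beta$ and $8\beta$, respectively. Distinct labels then differ in at least a quarter of the positions. Replace each link by one parallel edge for each position. The resulting degree is
$$D=32\ell\beta=960b=24\log_2n .$$

A state of vertex $t$ determines a sign vector on $E_t$, and we let $S_t$ be the set of these vectors. The two internal labels determine the state, so $|S_t|=n$. The longer code has length $6\log_2n$ and needs at most $n$ words. The greedy construction of the codes and the listing of all states thus take time $O(n^8)$.

*Statement (i).* Take $Z$ from Proposition 5(ii). Draw arrays $Z^0,\dots,Z^3$ on $\Omega^3$ uniformly, subject only to $\sum_aZ^a=Z$. Put $z_v^a=Z^a|_v$. For each plane, draw an independent uniform $u_v^0\in\mathbb F^b$ and set
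$$u_v^{a+1}=u_v^a+G_{v,a}(z_v^{-a})\qquad(a=0,1,2).$$
By (7) and $G_v(Z|_v)=0$, this relation also holds for $a=3$. Give $(v,a)$ the state $(z_v^{-a},u_v^a)$. Then no link is violated.

Any three of the four shares are independent and uniform. Conditioned on all shares, each single mask $u_v^a$ is uniform. Hence the state of each vertex is uniform on $\mathbb F^{4b}$.

*Statement (ii).* Choose any states. Suppose they violate $I$ internal and $J$ external links. Call a plane *intact* if none of its four internal links is violated.

On an intact plane $v$, the three vertices holding a share $z^j$ give it the same value. They are $(v,j+1)$, $(v,j+2)$ and $(v,j+3)$, and both links of this path compare $z^j$. Let $z_v$ be the sum of the four shares. Adding the mask relations around the cycle and using (7) gives $G_v(z_v)=0$.

At most $I$ planes are not intact. Assign to each of them an arbitrary zero of its map, which exists by Proposition 5(i). These planes take part in at most $2\ell I$ conflicts. If two intact planes conflict, then one of their shares differs on the common line, so one of their four external links is violated. Proposition 5(iii) now yields
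$$J+2\ell I\ge\ell^2/16 .$$
At least $2\beta J+2\ell\beta I\ge\beta\ell^2/16$ edges disagree. The total number of edges is $ND/2=192\beta\ell^2$, so $\operatorname{dis}(\xi)\ge1/3072$. ∎

### 4.3 From Disagreement to Transport Cost

In the rest of this section, $\gamma_t=1/N$. The three regimes of $\alpha_p$ arise in the next lemma.

**Lemma 7.** *For each $p\ge1$ there are $N_p,g_p>0$ with the following property. For every $D$-regular bipartite multigraph on $N\ge N_p$ vertices, there are injective maps $\boldsymbol x_t:\{\pm1\}^{E_t}\to\{0,\pm1\}^d$ and a number $V>0$ such that*
$$
c\bigl(\boldsymbol x_1(\xi_1),\dots,\boldsymbol x_N(\xi_N)\bigr)\ \begin{cases}\le V&\text{if }\operatorname{dis}(\xi)=0,\\ \ge\bigl(1+g_pN^{-1/\alpha_p}\bigr)V&\text{if }\operatorname{dis}(\xi)\ge\theta.\end{cases}
$$
*Here $d=ND/2$ for $p\ge2$ and $d=2^{N/2}D$ for $p<2$. The ratio $V/D$ depends only on $N$ and $p$. For fixed $N$, the maps are computable in time polynomial in $D$.*

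**Proof.** *The case $p\ge2$.* Use one coordinate for each edge. Let $\boldsymbol x_t(\xi_t)$ equal $\xi_t$ on $E_t$ and zero elsewhere. The minimization defining $Nc$ separates over the edges.

A disagreeing edge contributes
$$\min_y\bigl\{|1-y|^p+|1+y|^p+(N-2)|y|^p\bigr\}=2.$$
An agreeing edge contributes
$$\min_y\bigl\{2|1-y|^p+(N-2)|y|^p\bigr\}=:2(1-\Delta)>0.$$
At $y=N^{-1/(p-1)}$, the expression being minimized is at most $2(1-y)+y$. Hence $\Delta\ge\frac12N^{-1/(p-1)}$. Summing over the $ND/2$ edges gives
$$c=D\bigl(1-\Delta+\Delta\operatorname{dis}(\xi)\bigr).$$
We may take $V=D(1-\Delta)$ and $g_p=\theta/2$.

*The case $1\le p<2$.* Put $h=N/2$. By König's theorem, the edges split into $D$ perfect matchings. Number the $h$ edges of each matching. Use coordinates $(j,\omega)\in[D]\times\{\pm1\}^h$. If the edge $e$ of matching $j$ that meets $t$ has number $i$, set
$$\boldsymbol x_t(\xi_t)_{(j,\omega)}=\omega_i\,\xi_t(e).$$
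This map is injective.

A coordinate in which the $N$ signs have mean $u$ contributes $1-\varphi(u)$ to $c$, where
$$
1-\varphi(u)=\min_y\Bigl\{\tfrac{1+u}{2}|1-y|^p+\tfrac{1-u}{2}|1+y|^p\Bigr\}\in[0,1].
$$
Let $J_j$ be the number of agreeing edges in matching $j$. The two ends of a disagreeing edge cancel in the mean. For uniform $\omega$, the mean in coordinate $(j,\omega)$ therefore has the law of $T_{J_j}/h$, where $T_J$ is a sum of $J$ independent uniform signs. Consequently,
$$
c=2^h\sum_{j=1}^D\bigl(1-\Gamma(J_j)\bigr),\qquad\Gamma(J):=\mathbb E\,\varphi(T_J/h).
$$
Take $V=2^hD(1-\Gamma(h))$. This is the value of $c$ when $\operatorname{dis}(\xi)=0$, and $0<V\le2^hD$. If $\operatorname{dis}(\xi)\ge\theta$, the average of the $J_j$ is at most $(1-\theta)h$. It suffices to show that, in this case and for large $h$,
$$
\Gamma(h)-\frac1D\sum_j\Gamma(J_j)=\Omega(h^{-1/\alpha_p}).\tag{8}
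$$

For $p=1$, we have $\varphi(u)=|u|$. Stirling's formula gives $\mathbb E|T_J|=\sqrt{2J/\pi}+O(1)$ uniformly in $J\ge0$. By concavity of the square root, the left side of (8) is at least
$$\bigl(1-\sqrt{1-\theta}\bigr)\sqrt{2/(\pi h)}-O(1/h).$$

For $1<p<2$, put $r=1/(p-1)$. Solving the scalar problem gives, for $|u|<1$,
$$1-\varphi(u)=\Bigl(\tfrac12(1+u)^{-r}+\tfrac12(1-u)^{-r}\Bigr)^{-1/r}.$$
Thus $\varphi(u)=\frac{r+1}{2}u^2+O(u^4)$ near zero, and hence on $[-1,1]$ because $\varphi$ is bounded. Since $\mathbb ET_J^2=J$ and $\mathbb ET_J^4\le3J^2$, we have $\Gamma(J)=\frac{(r+1)J}{2h^2}+O(h^{-2})$ for $J\le h$. The left side of (8) is then at least $\frac{(r+1)\theta}{2h}-O(h^{-2})$. This proves (8) in both cases. ∎

### 4.4 The Lower Bounds

We can now prove the main result.

**Theorem 8.** *Assume ETH, and fix a rational $p\ge1$. There are $c_p,\varepsilon_p>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_p)$, no deterministic algorithm computes a $(1+\varepsilon)$-approximation of $F^*$ in time*
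$$O\bigl(L^{c_p\varepsilon^{-\alpha_p}}\bigr).$$
*The algorithm and the implied constant may depend arbitrarily on $\varepsilon$.*

*This holds even for $N=\Theta(\varepsilon^{-\alpha_p})$ equally weighted distributions, each uniform on $n$ points of $\{0,\pm1\}^d$, with $d=O_\varepsilon(\log n)$. For $p\ge2$, one can take $d=12N\log_2n$.*

**Proof.** Let $N$ be the largest number of the form $192\cdot32^i$, $i\ge1$, such that $g_pN^{-1/\alpha_p}\ge3\varepsilon$. If $\varepsilon_p$ is small enough, this number exists and satisfies $N\ge\max\{N_p,8B/\sigma\}$. Moreover,
$$
\tfrac1{32}\bigl(g_p/(3\varepsilon)\bigr)^{\alpha_p}\le N\le\bigl(g_p/(3\varepsilon)\bigr)^{\alpha_p}.\tag{9}
$$

Given a formula $\Phi$ with $M$ clauses, apply Proposition 6 and then Lemma 7. Let $\mathcal P^{(t)}$ be the uniform distribution on $\boldsymbol x_t(S_t)$. This instance has the stated form. Since $N$ is fixed, its length is $L=O(n^2)$.

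If $\Phi$ is satisfiable, Proposition 6(i) gives a coupling of the inputs under which $c\le V$ always. Lemma 1 then gives $F^*\le V$. If $\Phi$ is unsatisfiable, every tuple of locations has $c\ge(1+3\varepsilon)V$, so $F^*\ge(1+3\varepsilon)V$. A $(1+\varepsilon)$-approximation distinguishes the two cases. As $V/D$ is a constant, the comparison can use a fixed rational multiple of $D$.

Suppose the approximation takes time $O(L^\kappa)$ with $\kappa\le\sigma N/(2B)$. Then satisfiability is decided in time
$$
O(n^8+n^{2\kappa})=O\bigl(2^{\max\{8,2\kappa\}BM/N}\bigr)=O(2^{\sigma M}).
$$
This contradicts (E). By (9), we may take $c_p=\sigma(g_p/3)^{\alpha_p}/(64B)$. ∎

**Remark (Consequences).** Under ETH, Theorems 3 and 8 show that the best exponent is $\Theta(\varepsilon^{-\alpha_p})$ as $\varepsilon\to0$. In particular, no scheme runs in time $f(\varepsilon)L^{o(\varepsilon^{-\alpha_p})}$ for any function $f$. This covers methods that move or generate support points adaptively.

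For $p=2$, Lemma 1(ii) is an exact LP with at most $n^N$ variables. The proof shows that, under ETH and for large $N$, the factor $1+g_2/(3N)$ already requires an exponent of order $N$.

The reduction is deterministic. Hence the theorem also applies to bounded-error randomized algorithms under the randomized form of ETH.

Some rules choose the support from the locations alone. Algorithm 1 is one example, and unweighted $k$-means is another. For such rules, no complexity assumption is needed.

**Theorem 9.** *Fix $p\ge1$. There is $c_p'>0$ with the following property. For every sufficiently small $\varepsilon>0$ and every $n=2^D$ with $D\ge1$, there are $N=\Theta(\varepsilon^{-\alpha_p})$ sets of $n$ locations such that any finite $X$ satisfying $F_X\le(1+\varepsilon)F^*$, for equal weights and all positive masses on these locations, has*
$$|X|\ge n^{c_p'\varepsilon^{-\alpha_p}}.$$

**Proof.** Choose an even $N\ge N_p$ satisfying (9), and take any $D$-regular bipartite multigraph on $[N]$. Let the locations of input $t$ be the whole image of the map $\boldsymbol x_t$ in Lemma 7. Both $F_X$ and $F^*$ are continuous in the masses, by the triangle inequality for $\mathcal W_p$. The assumed inequality therefore also holds for point masses.

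By (G), there is a family of at least $2^{ND/16}=n^{N/16}$ signings of the edges that pairwise differ on at least a quarter of the edges. For a signing $z$ in this family, put all the mass of input $t$ at $\boldsymbol x_t(z|_{E_t})$. Then $F^*\le V$, so some $\boldsymbol y_z\in X$ satisfies
$$
\frac1N\sum_t\|\boldsymbol y_z-\boldsymbol x_t(z|_{E_t})\|_p^p\le(1+\varepsilon)V.\tag{10}
$$

Suppose $\boldsymbol y_z=\boldsymbol y_{z'}$ for distinct signings $z,z'$. Add their inequalities (10), and regroup the terms into two configurations. The first uses $z$ on one side of the bipartition and $z'$ on the other. The second does the reverse. Both have disagreement at least $1/4$, so the sum is at least $2(1+3\varepsilon)V$ by Lemma 7. This is a contradiction. Hence $|X|\ge n^{N/16}$, and (9) completes the proof. ∎

## 5. Concluding Remarks

Assuming ETH, we have determined the order of the running-time exponent for approximating a discrete Wasserstein barycenter in unrestricted dimension. For the cost $\|\cdot\|_p^p$ with rational $p$, it is $\varepsilon^{-2}$ at $p=1$, $\varepsilon^{-1}$ for $1<p\le2$, and $\varepsilon^{1-p}$ for $p\ge2$. In each case, it is attained by choosing a support in advance and solving one LP of the form (2).

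These are worst-case statements for small $\varepsilon$. The constants in the reduction have not been optimized, and the bounds do not predict running times on a particular data set. The leading constant in the exponent remains open.

## Appendix A. The Euclidean Ground Distance

**Theorem 10.** *Replace the cost $\|\boldsymbol x-\boldsymbol y\|_p^p$ by $\|\boldsymbol x-\boldsymbol y\|_2^p$, and let $X_k$ be the set of arithmetic means of $k$ input locations. Then Theorems 3, 8 and 9 hold, under their respective assumptions, with $\alpha_p$ replaced by $1$. In Theorem 8, one can take $d=12N\log_2n$ for every $p$.*

**Proof.** Lemma 1 is unchanged. It suffices to establish (4) with $k=O(1/\varepsilon)$, and Lemma 7 with a relative gap of order $1/N$.

*The upper bound.* Fix points $\boldsymbol q_t$, not all equal, and put $f(\boldsymbol y)=\sum_t\gamma_t\|\boldsymbol y-\boldsymbol q_t\|^p$. We use Maurey's sampling argument. Suppose $\boldsymbol y=\sum_t\omega_t\boldsymbol q_t$ is a convex combination. Computing the variance of the mean of $k$ samples drawn according to $\omega$ gives a point $\boldsymbol y+\boldsymbol z\in X_k$ with
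$$
\|\boldsymbol z\|^2\le\frac1k\sum_t\omega_t\|\boldsymbol y-\boldsymbol q_t\|^2.\tag{11}
$$

First let $p\le2$, and let $\boldsymbol y$ minimize $f$. If $\boldsymbol y$ is one of the $\boldsymbol q_t$, it already lies in $X_k$. Otherwise, put $r_t=\|\boldsymbol y-\boldsymbol q_t\|$ and $A=\sum_t\gamma_tr_t^{p-2}$. Stationarity says that $\boldsymbol y$ is the mean with weights $\omega_t=\gamma_tr_t^{p-2}/A$. Concavity of $u^{p/2}$ and (11) give
$$f(\boldsymbol y+\boldsymbol z)\le f(\boldsymbol y)+\tfrac p2A\|\boldsymbol z\|^2\le\bigl(1+\tfrac{p}{2k}\bigr)f(\boldsymbol y).$$

Now let $p>2$ and $k>p$. For $\delta\ge0$, let $\boldsymbol y_\delta$ be the unique minimizer of $\sum_t\gamma_t(\|\boldsymbol y-\boldsymbol q_t\|^2+\delta^2)^{p/2}$. It lies in the convex hull of the points and depends continuously on $\delta$. Put
$$s_t=\|\boldsymbol y_\delta-\boldsymbol q_t\|^2+\delta^2,\qquad A=\sum_t\gamma_ts_t^{p/2-1},\qquad S=\sum_t\gamma_ts_t^{p/2}.$$
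The ratio $\delta^2A/S$ is $0$ at $\delta=0$ and tends to $1$ as $\delta\to\infty$. Choose $\delta$ so that it equals $1/k$.

The point $\boldsymbol y_\delta$ is the mean with weights $\omega_t=\gamma_ts_t^{p/2-1}/A$. By convexity of $u^{p/2}$, every $\boldsymbol y$ satisfies
$$f(\boldsymbol y)\ge S+\tfrac p2A\sum_t\omega_t\bigl(\|\boldsymbol y-\boldsymbol q_t\|^2-s_t\bigr)\ge S-\tfrac p2A\delta^2=\bigl(1-\tfrac p{2k}\bigr)S.$$
On the other hand, (11) gives $\boldsymbol y_\delta+\boldsymbol z\in X_k$ with $\|\boldsymbol z\|^2\le S/(Ak)=\delta^2$. Set $u_t=2\langle\boldsymbol z,\boldsymbol y_\delta-\boldsymbol q_t\rangle/s_t$. Then
$$|u_t|\le1,\qquad u_t^2\le4\delta^2/s_t,\qquad\sum_t\gamma_ts_t^{p/2}u_t=0 .$$
There is a constant $C=C(p)$ with $(1+u)^{p/2}\le1+\frac p2u+Cu^2$ on $[-1,1]$. Therefore
$$f(\boldsymbol y_\delta+\boldsymbol z)\le\sum_t\gamma_ts_t^{p/2}(1+u_t)^{p/2}\le S+4C\delta^2A=(1+4C/k)S .$$
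In both cases, $X_k$ contains a point of cost at most $(1+O(1/k))\min f$. This proves (4).

*The lower bound.* Use the embedding with one coordinate per edge from the proof of Lemma 7. For the calculation, divide it by $\sqrt D$, so that the points $\boldsymbol x_t$ are unit vectors. Their mean $\bar{\boldsymbol x}$ satisfies
$$\|\bar{\boldsymbol x}\|^2=2\bigl(1-\operatorname{dis}(\xi)\bigr)/N.$$
Each coordinate is used by exactly two points, so $\sum_t\langle\boldsymbol y,\boldsymbol x_t\rangle^2\le2\|\boldsymbol y\|^2$ for all $\boldsymbol y$.

If $\operatorname{dis}(\xi)=0$, then $\langle\bar{\boldsymbol x},\boldsymbol x_t\rangle=2/N$ and $\|\bar{\boldsymbol x}-\boldsymbol x_t\|^2=1-2/N$ for every $t$. Hence $c\le(1-1/N)^p$.

Suppose instead that $\operatorname{dis}(\xi)\ge\theta$. For any $\boldsymbol y$, put $\rho=\|\boldsymbol y\|$ and $a_t=\langle\boldsymbol y,\boldsymbol x_t\rangle$. We have
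$$\|\boldsymbol y-\boldsymbol x_t\|^2-(1-a_t)^2=\rho^2-a_t^2\ge0,\qquad\|\boldsymbol y-\boldsymbol x_t\|+1-a_t\le2+2\rho .$$
It follows that $\|\boldsymbol y-\boldsymbol x_t\|\ge1-a_t+(\rho^2-a_t^2)/(2+2\rho)$. Averaging over $t$ gives
$$
\frac1N\sum_t\|\boldsymbol y-\boldsymbol x_t\|\ge1-\rho\|\bar{\boldsymbol x}\|+\frac{(1-2/N)\rho^2}{2+2\rho}.
$$
Let $N$ exceed a suitable absolute constant. If $\rho\ge\theta/8$, the right side is at least $1$, because $\|\bar{\boldsymbol x}\|\le\sqrt{2/N}$. If $\rho<\theta/8$, then $(1-2/N)/(1+\rho)\ge1-\theta/2$, and the right side is at least
$$1-\frac{\|\bar{\boldsymbol x}\|^2}{2(1-\theta/2)}\ge1-\frac{1-\theta/2}{N}.$$
By Jensen's inequality,
$$c\ge\Bigl(1-\frac1N+\frac\theta{2N}\Bigr)^p\ge\Bigl(1+\frac\theta{2N}\Bigr)\Bigl(1-\frac1N\Bigr)^p.$$

Undoing the scaling gives the required gap, with $V=D^{p/2}(1-1/N)^p$. In the proof of Theorem 8, the comparison now uses a rational approximation of $(1+2\varepsilon)V$. The rest of the proofs of Theorems 3, 8 and 9 is unchanged. ∎
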